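# Optimal Repeated Braking of a Harmonically Forced Oscillator: Exact Maximum Power below Resonance and the Light-Damping Limit above It

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the largest average power that repeated braking can harvest from a harmonically forced linear oscillator. The brake may act impulsively or continuously, periodically or not, with no limit on force or stroke, but it may never inject energy. Energy absorbed by the damper and the brake is counted as harvested. For every excitation frequency below the natural frequency and every positive damping, a latching cycle centered on the force peaks is proved to be globally optimal. Its power is given explicitly in terms of the unique root of a scalar equation. For every fixed frequency, the attainable fraction of the resonant power is determined in the limit of vanishing damping. Above resonance, this limit is reached by bursts of free swings separated by holds. The maximum power grows inversely with the damping, except at 3, 5, 7, … times the natural frequency, where it remains bounded.

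## I. Introduction

A lightly damped vibration harvester delivers high power only near its natural frequency [1]. Resonance can be restored by an actuator that returns energy to the mass during part of each cycle [2]. A semi-active harvester can only remove energy, for instance through modulated [3] or impulsive [4] damping. Its designer needs to know how much of the resonant power can still be recovered.

Kant [5] computed the exact gain from one regenerative impulsive braking event. Over an infinite horizon, the best event is a complete stop at a zero of the force. That paper leaves open the maximization of average power under repeated braking. The closest earlier work on this question concerns latching, introduced for wave energy by Budal and Falnes [6], in which the mass is held at its turning points. Latching instants have been computed from Pontryagin's principle [7], [8], and latched oscillators have been analyzed on both sides of resonance [9]. Parametrized damping profiles were optimized in [10]–[12], and necessary conditions for bounded variable damping were studied in [13]. Power limits without the restriction to dissipative forces appear in [14]. To our knowledge, no attained upper bound over all dissipative strategies has been established away from resonance. The problem is nonconvex, and competing strategies may skip cycles or be aperiodic.

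This paper establishes three results for the linear oscillator with unrestricted brake force and stroke.

1. Below resonance, at any positive damping, an explicit latching cycle is optimal among all dissipative strategies. Impulsive braking alone approaches its power arbitrarily closely.
2. At any fixed frequency, the optimal fraction of the resonant power tends to an explicit limit as the damping vanishes. The same fraction applies when the damper is treated as a loss.
3. This limit is zero exactly at 3, 5, 7, … times the natural frequency. At these frequencies the power is bounded independently of the damping.

The exact optimum above resonance at fixed damping is not determined here. The proof of the first result eliminates the control by averaging the state and the costate, a time-domain version of the variational principle of Cherkaev and Gibiansky [15]. It then decouples the half-periods of the force and identifies the best motion in one of them.

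Section II states the problem, and Section III reduces it to a single swing. Section IV proves the three results. Section V evaluates them, and Section VI concludes.

## II. Problem Formulation

Consider the oscillator

$$m\ddot x+c\dot x+kx=F_0\cos\omega t+u,\qquad u\dot x\le0, \tag{1}$$

where $m,c,k,F_0,\omega>0$ and the braking force $u$ is locally square integrable. At finitely many instants $t_j$ in each bounded interval, we also allow the impulsive braking law of [5]:

$$x(t_j^+)=x(t_j^-),\qquad \dot x(t_j^+)=\alpha_j\dot x(t_j^-),\qquad 0\le\alpha_j\le1. \tag{2}$$

Motions satisfying (1) and (2) are called *admissible*. They include variable damping, dry friction and *holds*, during which $\dot x=0$. The energy harvested in $[s,t)$ is

$$W(s,t)\triangleq\int_s^t(c\dot x^2-u\dot x)\,dt'+\sum_{s\le t_j<t}\tfrac12m(1-\alpha_j^2)\dot x^2(t_j^-).$$

**Problem Statement:** Determine

$$P^\star\triangleq\sup\ \limsup_{T\to\infty}\frac{W(0,T)}{T},$$

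where the supremum is over all admissible motions, and find a strategy that attains it. We write $P_b^\star$ for the same supremum when only the brake's share $W-c\int\dot x^2$ is counted.

We choose units in which $m=k=F_0=1$. Then $\omega$ is measured in units of $\omega_n=\sqrt{k/m}$, the coefficient $c$ is twice the damping ratio, and power is measured in units of $F_0^2/(m\omega_n)$. Let

$$F=\cos\omega t,\quad v=\dot x,\quad E=\tfrac12(x^2+v^2),\quad a=\tfrac c2,\quad \omega_d=\sqrt{1-a^2},\quad \tau=\frac{\pi}{2\omega}.$$

On any interval, $W=\int Fv-[E]$, where $[E]$ is the increment of $E$.

Set $\ell_c=\pi/\omega_d$ if $a<1$, and $\ell_c=\infty$ otherwise. For $a\ge1$, the functions $\cos\omega_dt$ and $\sin(\omega_dt)/\omega_d$ are understood by analytic continuation. Define

$$\mathcal Lz\triangleq\ddot z+c\dot z+z,\qquad g(t)\triangleq e^{-at}\frac{\sin\omega_dt}{\omega_d},\qquad h\triangleq\dot g+cg.$$

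Then $\mathcal Lg=\mathcal Lh=0$, $h(0)=1$, $\dot h=-g$, and $g>0$ on $(0,\ell_c)$.

On an interval shorter than $\ell_c$, a nonzero solution of $\mathcal Lz=0$ has at most one zero, and the Dirichlet Green's function of $\mathcal L$ is negative. This gives the *comparison principle*: if $\mathcal Lz\ge0$ as a measure and $z\le0$ at both ends, then $z\le0$. The inequality is strict in the interior unless $\mathcal Lz=0$.

## III. Reduction to a Single Swing

### A. Elimination of the Control

**Lemma 1.** On a bounded interval, every admissible motion is a limit of solutions of

$$\dot v+D(t)v+x=F,\qquad D\ge c\ \text{bounded and measurable}, \tag{3}$$

with the same initial state. The terminal states converge and the velocities converge in $L^2$. In particular, $W$ converges.

*Proof.* Keep the impulses and replace $u$ by linear damping with coefficient $\gamma_n=\min(|u/v|,n)$, where $\gamma_n=n$ if $v=0$. The position error $e$ satisfies

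$$\ddot e+(c+\gamma_n)\dot e+e=-(u+\gamma_nv).$$

The right side is bounded in magnitude by $|u|$ and vanishes unless $\gamma_n=n$. Hence $\frac12(e^2+\dot e^2)$ grows at rate at most $u^2/(4n)$, and impulses do not increase it. Thus the error tends to zero.

With $n$ fixed, replace each impulse by an additional damping $n'$ lasting $\log(1/\alpha_j)/n'$, or $1/\sqrt{n'}$ if $\alpha_j=0$. Letting $n'\to\infty$ recovers (2). ∎

For a path $y\in H^2$, write $w=\dot y$ and $p=\ddot y+y$. Define

$$\Phi(w,p)\triangleq\inf_{D\ge c}\Big(Dw^2+\frac{p^2}{D}\Big)=\begin{cases}cw^2+p^2/c,&|p|\le c|w|,\\ 2|wp|,&|p|>c|w|.\end{cases}$$

This function is continuous and homogeneous of degree two, and

$$\max(cw^2,\,2|wp|)\le\Phi\le cw^2+2|wp|. \tag{4}$$

**Lemma 2.** For every solution of (3) on $[s,t]$, there is a path $y\in H^2(s,t)$ such that

$$W(s,t)\le2E(s)+\int_s^t\big(2Fw-\Phi(w,p)\big).$$

*Proof.* Solve $\dot\xi=q$, $\dot q=Dq-\xi-F$ backward from $(\xi,q)=(x,v)$ at time $t$. Put $y=(x+\xi)/2$. Then $w=(v+q)/2$ and $p=D(q-v)/2$, and differentiation gives

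$$2Fv-Dv^2=2Fw-Dw^2-\frac{p^2}{D}+\frac14\frac{d}{dt}\big[(x-\xi)^2+(v-q)^2\big].$$

The left side integrates to $W+2[E]$. The last term has a nonpositive integral, and $Dw^2+p^2/D\ge\Phi$. ∎

**Remark 1.** Since $2Fw-\Phi\le F^2/c$, we always have $P^\star\le1/(2c)$. At $\omega=1$ the unbraked oscillator attains this *resonant power*.

### B. Decoupling of the Half-Periods

Let $f=F$ on $[-\tau,\tau]$ and $f=0$ elsewhere. For a path $y\in H^2(t_0,t_1)$ on any bounded interval, define

$$J(y)\triangleq\int_{t_0}^{t_1}\big(2fw-\Phi(w,p)\mathbf 1_{w>0}\big)-w_+(t_0)^2-w_+(t_1)^2,$$

where $w_+=\max(w,0)$. The sum of the three subtracted terms is the *cost* of $y$. Let $M$ be the supremum of $J$ over all intervals and paths. Small paths with $\int fw>0$ show that $M>0$, and (4) gives $M\le\tau/c$.

**Lemma 3.** If $\omega\le1$, then $P^\star\le\omega M/\pi$.

*Proof.* Let $I_1,\dots,I_N$ be consecutive closed intervals between zeros of $F$, and let $s_j$ be the sign of $F$ in $I_j$. Take a solution of (3) on their union and the path $y$ of Lemma 2.

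Call $I_j$ *blocked* if $s_jw<0$ throughout $I_j$. On a blocked interval let $w_j=\min|w|$. Since $|I_j|\ge\pi$, the identity

$$\int_0^\pi p(s+t)\cos t\,dt=-w(s)-w(s+\pi)$$

gives $\int_{I_j}|p|\ge2w_j$. By (4),

$$\int_{I_j}\Phi\ge4w_j^2. \tag{5}$$

Enlarge each unblocked $I_j$ with $1<j<N$ on both sides. In an unblocked neighbor, extend it to the nearest point where $s_jw\le0$. In a blocked neighbor, extend it to a fixed minimum point of $|w|$. Let $C_j$ be the cost of $s_jy$ on the enlarged interval. Put $\lambda_j=3/2$ if $I_j$ has a blocked neighbor, and $\lambda_j=1$ otherwise.

The integrals in the costs $C_j$ are taken over essentially disjoint sets. Indeed, adjacent indices use opposite signs of $w$, and the enlargements of $I_j$ and $I_{j+2}$ do not overlap. Endpoint terms occur only in blocked intervals. By (5), they add at most half of $\int\Phi$ over each such interval. Therefore $\sum C_j/\lambda_j\le\int\Phi$, and this remains true after omitting from the right side the parts of $I_1$ and $I_N$ where $Fw>0$. With those parts, $I_1$ and $I_N$ each contribute at most $\int F^2/c=\tau/c$ to $\int(2Fw-\Phi)$.

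After a shift of time, homogeneity gives

$$2\int_{I_j}Fw-\frac{C_j}{\lambda_j}=\lambda_jJ(s_jy/\lambda_j)\le\lambda_jM.$$

On a blocked interval, $\int Fw\le0$. Each blocked interval has at most two neighbors, so $\sum\lambda_j\le N$. Consequently

$$W\le NM+2\tau/c+2E_0,$$

where $E_0$ is the initial energy. Lemma 1 extends this bound to all admissible motions. Divide by $N\pi/\omega$ and let $N\to\infty$. ∎

### C. The Optimal Swing

Introduce the quadratic functional

$$Q(y)\triangleq\int_{t_0}^{t_1}\Big(2fw-cw^2-\frac{p^2}{c}\Big)-w(t_0)^2-w(t_1)^2.$$

Every path satisfies $Q(y)\le J(y)\le M$. Call a path a *swing* if $t_0\le0\le t_1$ and $|p|\le cw$ almost everywhere.

**Lemma 4.** Some swing satisfies $Q(y)=M$.

*Proof.* We first show that $M$ is the supremum of $Q$ over swings.

*Step 1: a single speed profile.* Take a path with $J(y)>0$. Extend $w$ to zero by short linear ramps. By (4), their costs are at most the endpoint terms of $J$ plus $o(1)$. After approximation in $H^1$, we may thus assume, with arbitrarily small loss, that $w$ is continuous, piecewise linear and compactly supported in $\mathbb R$.

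There are then finitely many maximal time intervals on which $w>0$. Call them *rises*. Each rise covers a closed interval of levels of $y$. Note that

$$\int fw=\int_0^\tau\omega\sin(\omega s)\,\big[y(s)-y(-s)\big]\,ds. \tag{6}$$

Since $J(y)>0$, some rise covers the level $y(0)$. Let $[\eta_0,\eta_1]$ be the component of the covered levels that contains $y(0)$. Let $V(\eta)$ be the greatest speed of a rise at level $\eta$, and put $H=(\eta^2+V^2)/2$.

Along a rise, the derivative of $(y^2+w^2)/2$ with respect to $y$ is $p$. Hence $H$ is a maximum of finitely many absolutely continuous functions. The profile $V$ has finitely many zeros, including $\eta_0$ and $\eta_1$, and $1/V$ is integrable. Since $\Phi\ge0$, the cost of $y$ is at least

$$K(H)\triangleq\int_{\eta_0}^{\eta_1}\frac{\Phi(V,H')}{V}\,d\eta+V(\eta_0)^2+V(\eta_1)^2.$$

*Step 2: enforcing $|H'|\le cV$.* We use a variant of Riesz's rising-sun construction. Let $\Psi(\cdot\,;\sigma)$ be the forward solution of

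$$\Psi'=-c\sqrt{(2\Psi-\eta^2)_+},\qquad\Psi(\sigma)=H(\sigma).$$

The right side is continuous and nonincreasing in $\Psi$. Forward solutions are therefore unique, ordered and continuous in their data. Define

$$H_1(\eta)=\max_{\eta_0\le\sigma\le\eta}\Psi(\eta;\sigma)\ge H(\eta),\qquad V_1=\sqrt{2H_1-\eta^2}.$$

To the right of any point, $H_1$ lies above the solution issuing from that point of its graph. Also, its increase over an interval is at most $\int|H'|$. Thus $H_1$ is absolutely continuous and $H_1'\ge-cV_1$.

Consider a component of $\{H_1>H\}$ with endpoints $\eta'<\eta''$. For $\eta$ in this component, the least maximizing $\sigma$ satisfies $H_1(\sigma)=H(\sigma)$, since otherwise an earlier point would do at least as well. Hence $\sigma\le\eta'$, and $H_1=\Psi(\cdot\,;\eta')$ on the component.

There, the integrand of $K(H_1)$ equals $-2H_1'$, whereas that of $K(H)$ is at least $-2H'$. The integral therefore drops by at least

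$$2\big(H_1(\eta'')-H(\eta'')\big)=V_1(\eta'')^2-V(\eta'')^2.$$

This is zero unless $\eta''=\eta_1$, in which case it pays for the larger endpoint term. On $\{H_1=H\}$ the integrands agree almost everywhere. So $K(H_1)\le K(H)$.

Apply the same construction to $H_1$ from right to left. It gives $H_2\ge H_1$ with $K(H_2)\le K(H)$ and $H_2'\le cV_2$. We have $H_2'=cV_2$ where $H_2>H_1$, and $H_2'=H_1'\ge-cV_2$ almost everywhere else. Hence $|H_2'|\le cV_2$.

Let $Y$ be the inverse function of $\eta\mapsto\int_{y(0)}^\eta d\eta/V_2$. Then $\dot Y=V_2(Y)$ and $\ddot Y+Y=H_2'(Y)$, so $Y$ is a swing. The path $y$ never rises through $\eta_0$ or $\eta_1$, and between them it rises no faster than $V_2$. With $Y$ extended by constants, it follows that $Y(s)\ge y(s)$ and $Y(-s)\le y(-s)$ for $s\ge0$. By (6),

$$Q(Y)=2\int f\dot Y-K(H_2)\ge J(y).$$

*Step 3: attainment.* Take swings with $Q\to M$. The norms $\|w\|_2$ and $\|p\|_2$ are bounded. The interval lengths are bounded below, because $Q\le(t_1-t_0)/c$. For a smooth bump $\chi$ we have $\int y\chi=\int(p\chi+w\dot\chi)$. Together with Poincaré's inequality on subintervals of comparable length, this bounds the swings in $H^2$.

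A subsequence converges weakly in $H^2$ locally on a limiting interval, which may be unbounded. The constraint $|p|\le cw$ persists, and velocities at finite endpoints converge. By semicontinuity the limit has $Q\ge M$, with no endpoint term at an infinite end.

If $t_1=\infty$, then $y,w\to0$ at infinity, and the cost on $[\tau,\infty)$ is at least $|\int_\tau^\infty2wp|\ge w(\tau)^2$. Cutting the path at $\tau$ therefore does not decrease $Q$. The case $t_0=-\infty$ is the same. ∎

**Lemma 5.** Let $\omega<1$ and $L_{\max}\triangleq\min(\tau,\ell_c/2)$. There are $L\in(0,L_{\max})$ and a solution of

$$\mathcal Lx=F,\qquad \dot x(\pm L)=0,\qquad x(L)=-x(-L) \tag{7}$$

such that $\int_{-L}^LF\dot x=M$.

*Proof.* Let $y$ be the swing of Lemma 4, and put $\ell=t_1-t_0$. It maximizes $Q$ over all paths and all intervals.

*Step 1: first variations.* With $d=p/c$, every $z\in H^2$ satisfies

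$$\int\big[(f-cw)\dot z-d(\ddot z+z)\big]=w(t_0)\dot z(t_0)+w(t_1)\dot z(t_1).$$

Taking $z=y$ gives $M=\int fw$. Taking $z=1$ shows that $r(t)=\int_{t_0}^td$ vanishes at both ends. Integration by parts then gives

$$\dot d+r=cw-f,\qquad d(t_0)=w(t_0),\qquad d(t_1)=-w(t_1).$$

Set $x=y-r$, $\xi=y+r$, $v=\dot x=w-d$ and $q=\dot\xi=w+d$. Then $v,q\ge0$, and

$$\mathcal Lx=f,\quad \ddot\xi-c\dot\xi+\xi=-f,\quad v(t_0)=q(t_1)=0,\quad x=\xi\ \text{ at }t_0,t_1. \tag{8}$$

In particular, $\int v=\int q>0$. Extending $y$ as a $C^2$ function and differentiating $Q$ with respect to the endpoints gives

$$q(t_0)\,(f-x)(t_0)=0,\qquad v(t_1)\,(f+x)(t_1)=0. \tag{9}$$

The reflected path $-y(-t)$ is also optimal. This reflection exchanges $v(t)$ and $q(-t)$.

*Step 2: $\ell<\ell_c$.* Suppose otherwise, and choose $[s,s+\ell_c]\subset[t_0,t_1]$ containing $0$. Put $\varphi=\sin\omega_d(t-s)$. Multiply $\mathcal Lv=\dot f$ by $e^{at}\varphi$, multiply $\ddot q-c\dot q+q=-\dot f$ by $e^{-at}\varphi$, and integrate by parts over this subinterval. Only boundary terms remain, and they are nonnegative because $v,q\ge0$. Adding the two results gives

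$$\int\dot f(t)\sinh(at)\,\varphi(t)\,dt\ge0.$$

This is impossible, since $t\dot f(t)\le0$, with strict inequality for $0<|t|<\tau$.

*Step 3: $q(t_0)=v(t_1)=0$.* Define $\varrho\triangleq f-cv=\dot v+x$. As a measure,

$$\mathcal L\varrho=\ddot f+f=(1-\omega^2)f+\omega(\delta_{-\tau}+\delta_\tau)\ge0. \tag{10}$$

If $\mathcal Lz=0$, the derivative of $(v-q)\dot z+(x-\xi)z$ is $2\varrho\dot z$. By (8),

$$2\int\varrho\dot z=v(t_1)\dot z(t_1)+q(t_0)\dot z(t_0). \tag{11}$$

Suppose $q(t_0)>0$. By (9), $x(t_0)=f(t_0)\ge0$, and so $\dot v(t_0)=0$. Then $x\ge0$ throughout and $x(t_1)>0$, so (9) forces $v(t_1)=0$. Taking $z=h(t-t_0)$ in (11) yields

$$\Gamma\triangleq\int\varrho(t)\,g(t-t_0)\,dt=0.$$

We show instead that $\Gamma>0$. Integration by parts, with $\varrho=\dot v+x$, gives

$$\Gamma=x(t_0)-h(\ell)x(t_1)+c\int v(t)\,g(t-t_0)\,dt,$$

which is positive if $h(\ell)\le0$.

If $h(\ell)>0$, then $h>0$ on $[0,\ell]$. Since $t_0\le0$, we have $\dot\varrho(t_0^+)=\dot f(t_0^+)\ge0$. Variation of constants in (10) gives $\varrho(t)\ge f(t_0)h(t-t_0)\ge0$. As $\int\varrho=\int x>0$, again $\Gamma>0$.

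Thus $q(t_0)=0$. Reflection gives $v(t_1)=0$.

*Step 4: $[t_0,t_1]\subset(-\tau,\tau)$.* Every solution of $\mathcal Lz=0$ is the derivative of another. So (11) now shows that $\varrho$ is orthogonal to all such solutions.

Suppose $t_1\ge\tau$. Then $\varrho(t_1)=0$. By (10) and the comparison principle, $\{\varrho\le0\}$ is an interval $[\sigma,t_1]$. Take $\mathcal Lz=0$ with $z(\sigma)=0$ and $\dot z(\sigma)<0$. Then $\varrho z\ge0$, and orthogonality forces $\varrho\equiv0$. This contradicts (10), because $\omega<1$. Reflection gives $t_0>-\tau$.

*Step 5: symmetry.* Let $t_c$ be the midpoint and $L=\ell/2$, so that $L<L_{\max}$. The function $e(s)=v(t_c+s)-q(t_c-s)$ vanishes at $\pm L$, has integral zero, and satisfies

$$\mathcal Le=-2\omega\sin(\omega t_c)\cos(\omega s).$$

If $t_c\ne0$, the comparison principle gives $e$ a strict sign, which is impossible. Hence $t_c=0$ and $q(s)=v(-s)$. By (8), $\xi(s)=-x(-s)$, so $x(L)=-x(-L)$. Finally, $M=\int Fw=\int Fv$. ∎

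## IV. Optimal Harvested Power

### A. Exact Optimum below Resonance

For $0<L<L_{\max}$, define

$$\mathsf S=\frac{\sin2\omega_dL}{\omega_d},\quad \mathsf C=\cos2\omega_dL,\quad \sigma_1=\frac{\sinh cL}{\cosh cL+\mathsf C},\quad \sigma_2=\frac{\mathsf S}{\cosh cL+\mathsf C},$$

and let $\Delta=(1-\omega^2)^2+c^2\omega^2$.

**Theorem 1.** Let $c>0$ and $0<\omega<1$. The equation

$$\omega(1-\omega^2)\tan\omega L=c\omega^2\sigma_1+\big(1-\omega^2+\tfrac12c^2\omega^2\big)\sigma_2 \tag{12}$$

has exactly one root $L$ in $(0,L_{\max})$, and $L>\pi/2$. With

$$A=\frac{c\omega\sin\omega L+\big[(1-\omega^2)\sigma_1-a(1+\omega^2)\sigma_2\big]\cos\omega L}{\Delta}, \tag{13}$$

the maximum power over all admissible motions is

$$P^\star=\frac{\omega}{\pi\Delta}\Big[2A(1-\omega^2)\cos\omega L+c\omega\big(\omega L+\sin\omega L\cos\omega L\big)\Big]. \tag{14}$$

It is attained from every initial state by the following schedule. Release the mass a time $L$ before each extremum of the force, brake completely a time $L$ after it, and hold until the next release. The motion converges to a cycle between $-A$ and $A$ in which the mass reaches each hold with zero velocity.

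*Proof.* Lemmas 3 and 5 give $P^\star\le\omega M/\pi$, where $M$ is the work of the force along a solution of (7). Joining copies of this solution, with alternating signs, by holds gives an admissible cycle of power $\omega M/\pi$. Hence $P^\star=\omega M/\pi$.

Under the stated schedule, the position error is multiplied by $h(2L)$ in each half-period. Free motion loses energy, so $|h(2L)|<1$. This proves convergence from every initial state.

*Explicit formulas.* Let $G=\begin{pmatrix}0&1\\-1&-c\end{pmatrix}$. Evaluation at the eigenvalues $-a\pm i\omega_d$ gives $\tanh(GL)=-\sigma_1I+\sigma_2(G+aI)$.

The equation $\mathcal Lx=F$ has exactly one solution whose states at $\pm L$ are opposite. Subtracting the steady response $[(1-\omega^2)\cos\omega t+c\omega\sin\omega t]/\Delta$ shows that it satisfies

$$\Delta\begin{pmatrix}x(L)\\v(L)\end{pmatrix}=\sin\omega L\begin{pmatrix}c\omega\\-\omega(1-\omega^2)\end{pmatrix}-\cos\omega L\,\tanh(GL)\begin{pmatrix}1-\omega^2\\c\omega^2\end{pmatrix}.$$

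Thus (7) is solvable exactly when (12) holds, and then $x(L)=A$. Multiplying $\mathcal Lv=\dot F$ by $e^{i\omega t}$ and using $\dot v(\pm L)=\cos\omega L\mp A$ gives

$$(1-\omega^2-ic\omega)\int_{-L}^Lve^{i\omega t}dt=2A\cos\omega L-i(\omega L+\sin\omega L\cos\omega L).$$

The real part of the integral is $M$, which gives (14).

*Every root exceeds $\pi/2$.* Extend a solution of (7), and its forcing, antiperiodically from $[-L,L]$. Expanding in the frequencies $\nu_n=(2n+1)\pi/(2L)>\omega$ gives the absolutely convergent series

$$0=v(L)=\frac{2\cos\omega L}{L}\sum_{n\ge0}\frac{\nu_n^2(\nu_n^2-1)}{(\nu_n^2-\omega^2)\big[(1-\nu_n^2)^2+c^2\nu_n^2\big]}.$$

The sum is positive if $\nu_0\ge1$. Hence $L>\pi/2$.

*Uniqueness.* For $L<L_{\max}$, let $v$ solve $\mathcal Lv=\dot F$ with $v(\pm L)=0$, and put $x=F-\dot v-cv$. The roots of (12) are the zeros of

$$B(L)\triangleq x(L)+x(-L)=2\cos\omega L-\dot v(L)-\dot v(-L).$$

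The function $z=\partial v/\partial L$ solves $\mathcal Lz=0$, with boundary values $z_+=-\dot v(L)$ and $z_-=\dot v(-L)$. Differentiation gives $B'=-c(z_++z_-)-\dot z(L)-\dot z(-L)$. Solving for $z$, we obtain

$$-\mathsf SB'=z_+\big(a\mathsf S+\mathsf C+e^{cL}\big)+z_-\big(a\mathsf S-\mathsf C-e^{-cL}\big). \tag{15}$$

Here $\mathsf S>0$, and the first bracket is positive.

Let $\chi(t)=e^{at}\sin(\omega_d(t+L))/\omega_d$. Integration by parts gives $\dot v(L)\chi(L)=\int\dot F\chi$. This is negative, because $\chi(t)>\chi(-t)$ for $0<t\le L$. Hence $z_+>0$. At a zero of $B$, also $z_-=z_++2\cos\omega L>0$.

The second bracket in (15) is positive if $a\mathsf S-\mathsf C\ge1$, that is, if $a\tan(\omega_dL)/\omega_d\ge1$. This holds for $L\ge\pi/2$ in each damping regime:

- For $a=\sin\beta<1$, it follows from $L\cos\beta\ge\pi/2-\beta$.
- For $a=1$, it reads $L\ge1$.
- For $a=\cosh\beta>1$, it follows from $L\sinh\beta\ge\beta$.

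So $B'<0$ at every zero of $B$, and $B$ has at most one zero. ∎

**Remark 2.** Replace each hold by complete impulsive brakes spaced at most $\varepsilon$ apart. The velocity between them is $O(\varepsilon)$, and the contracting position recursion changes by $O(\varepsilon)$. The resulting power is $P^\star-O(\varepsilon)$. Thus (14) is also the supremum over purely impulsive strategies, which answers the repeated-braking question of [5] below resonance.

**Remark 3.** The brake absorbs no energy in the optimal cycle. Suppose that only a fraction $\rho$ of the damper's energy is useful, and that the brake recovers at most this fraction of its own. The useful energy is then at most $\rho W$, so the optimum is $\rho P^\star$, attained by the same cycle. This covers the classical latching model with a fixed linear load, viscous losses and a nonregenerative latch.

### B. Light-Damping Limit at Every Frequency

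For $\omega\ne1$ and $n\ge1$, let $N_n$ be the least integer with $N_n\ge n\omega$ and $N_n\equiv n\pmod2$. Define

$$S_n\triangleq\Big|\int_0^{n\pi}e^{i\omega t}\sin t\,dt\Big|=\frac{2\left|\sin\frac{n\pi(\omega-1)}{2}\right|}{|\omega^2-1|},\qquad \kappa(\omega)\triangleq\max_{n\ge1}\frac{4\omega S_n^2}{\pi^2nN_n}. \tag{16}$$

A *pulse train* is a sum of pulses $\pm A\cos(t-t_j)\mathbf 1_{|t-t_j|\le\pi/2}$ with a common amplitude $A\ge0$, alternating signs, and $t_{j+1}-t_j\ge\pi$. It is the velocity of an undamped, unforced oscillator that may be held at its turning points.

**Lemma 6.** There is a constant $C_\omega$ such that every pulse train $V$ satisfies

$$\int_0^T(2FV-V^2)\le\tfrac12\kappa T+C_\omega.$$

*Proof.* Since $2FV-V^2\le1$, incomplete pulses at the ends contribute at most $2\pi$. Consider the complete pulses. By (16),

$$2AS_n-\frac{n\pi A^2}{2}\le\frac{2S_n^2}{n\pi}\le\frac{\kappa\pi N_n}{2\omega}. \tag{17}$$

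Let $\omega<1$, so that $N_1=1$. A pulse of sign $\epsilon_j$ contributes $2AS_1\epsilon_jF(t_j)-\pi A^2/2$. Group the pulses by the half-period containing $t_j$. Within a group, those with $|F(t_j)|>\lambda$ are consecutive, so their signs sum to $0$ or $\pm1$. Integrating over $\lambda\in(0,1)$ gives $\sum\epsilon_jF(t_j)\le1$. By (17) with $n=1$, each half-period contributes at most $\kappa\pi/(2\omega)$.

Let $\omega>1$. Let $\mu$ be the largest odd integer less than $\omega$, and put $\delta=\pi(\omega-\mu)$. If $\delta=2\pi$, then $S_1=0$ and the claim is immediate. Otherwise, pulse $j$ contributes $2AS_1\cos\theta_j-\pi A^2/2$, where

$$\theta_j=\omega t_j-j\mu\pi+\text{const},\qquad\theta_{j+1}-\theta_j\ge\delta.$$

Discard the pulses with $\cos\theta_j\le0$. Group the others by the component of $\{\cos\theta>0\}$ containing $\theta_j$. A group of $n$ pulses has $(n-1)\delta\le\pi$. Hence $n\delta\le2\pi$ and $N_n=n\mu+2$. Pairing its $i$th phase with its $(n+1-i)$th gives

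$$\sum\cos\theta_j\le\sum_{i=1}^n\cos\frac{(n+1-2i)\delta}{2}=\frac{\sin(n\delta/2)}{\sin(\delta/2)}=\frac{S_n}{S_1}.$$

So (17) bounds the contribution of the group. With $n_p$ complete pulses and $n_g$ groups,

$$\omega T\ge\theta_{n_p}-\theta_1+\mu\pi(n_p-1)\ge\pi(2n_g+\mu n_p)-(\mu+3)\pi.$$

The numbers $N_n$ of the groups sum to at most $2n_g+\mu n_p$, and the claim follows. ∎

**Theorem 2.** For every fixed $\omega>0$ with $\omega\ne1$,

$$\lim_{c\to0}2cP^\star=\lim_{c\to0}8cP_b^\star=\kappa(\omega). \tag{18}$$

The first limit is attained by bursts of free motion of duration $n\pi$, started every $N_n$ half-periods of the force and separated by holds, where $n$ maximizes (16). Moreover, $\kappa(\omega)=0$ exactly when $\omega\in\{3,5,7,\dots\}$.

*Proof.* The last assertion follows directly from (16).

*Lower bounds.* Choose $s$ with $\int_0^{n\pi}F(s+t)\sin t\,dt=S_n$. Release the mass from rest at $-A$ at time $s$, and brake completely at time $s+n\pi$. Its position is then

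$$(-1)^{n+1}\Big[\big(1-\tfrac12cn\pi+O(c^2)\big)A+S_n+O(c)\Big].$$

This equals $(-1)^{n+1}A$ for some $A=2S_n/(cn\pi)+O(1)$. Hold until time $s+N_n\pi/\omega$. The force and the position have both been multiplied by $(-1)^n$, so the burst can be repeated. Each burst yields $AS_n+O(1)$, which gives $\liminf2cP^\star\ge\kappa$.

Adding the load $-cv$ to the braking force shows that $P_b^\star(c)\ge\frac12P^\star(2c)$. This gives the second lower bound.

*Limits of rescaled motions.* Fix a multiple $T$ of the forcing period. Take solutions of (3) on $[0,T]$ with $c\to0$, and put $X=cx$ and $V=cv$. We claim that if $\int DV^2=O(c)$, then for each $\beta>0$,

$$\limsup\int_0^T(2\beta FV-V^2)\le\beta^2\big(\tfrac12\kappa T+C_\omega\big). \tag{19}$$

Since $D\ge c$, the functions $V$ are bounded in $L^2$. The energy balance gives $X^2+V^2=A_c^2+O(c)$ uniformly, for constants $A_c\ge0$. Pass to a subsequence with $A_c\to A\in[0,\infty]$.

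If $A=\infty$, then $\big||X|-A_c\big|\le(V^2+O(c))/A_c\to0$ in $L^1$. The oscillation of $X$ is bounded, so $X$ eventually has constant sign. Hence $V\rightharpoonup0$ in $L^2$, and (19) holds.

If $A<\infty$, then

$$\tfrac12\frac{d}{dt}(V|V|)=-X|V|+(cF-DV)|V|.$$

The first term is bounded, and the second tends to zero in $L^1$. So $X$ and $V$ converge uniformly along a subsequence. The limit satisfies $\dot X=V$ and $X^2+V^2=A^2$, with $V$ continuous. Wherever $V\ne0$, it follows a half-cycle of the free oscillator between $\pm A$. Thus $V$ is a pulse train, and Lemma 6 applied to $V/\beta$ gives (19).

*Upper bounds.* For any $\lambda>0$, the energy balance on $[0,T]$ gives

$$W+2[E]=\int(2Fv-Dv^2)\le\frac1c\int(2FV-V^2),$$

$$W-c\!\int\! v^2+(1+\lambda)[E]=\int\big((1+\lambda)Fv-\lambda Dv^2-cv^2\big)\le\frac{1+\lambda}{c}\int(FV-V^2).$$

If the middle expression in either line is nonnegative, the Cauchy–Schwarz inequality gives $\int Dv^2=O(1/c)$, so (19) applies. The two left sides are therefore at most

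$$\frac{\frac12\kappa T+C_\omega+o(1)}{c}\qquad\text{and}\qquad\frac{(1+\lambda)\big(\frac12\kappa T+C_\omega+o(1)\big)}{4c},$$

uniformly in $D$ and the initial state. By Lemma 1, these bounds hold for all admissible motions. Sum them over consecutive intervals of length $T$, so that the energy increments telescope. Then let $c\to0$, $T\to\infty$ and $\lambda\to0$, in that order. ∎

### C. Odd Multiples of the Natural Frequency

Where $\kappa=0$, Theorem 2 gives only $P^\star=o(1/c)$. An explicit storage function gives a uniform bound.

**Theorem 3.** If $\omega\in\{3,5,7,\dots\}$, then $P^\star\le12/\pi$ for every $c>0$.

*Proof.* For a solution of (3), write $x=R\cos\theta$ and $v=R\sin\theta$. Define

$$\psi(t,\theta)=\int_0^\theta\sin(\theta-s)F(t+s)\,ds,\qquad U=(R-2)_+\,\psi.$$

Both $1\pm\omega$ are nonzero even integers, so $e^{is}F(t+s)$ integrates to zero over any interval of length $\pi$. Hence $\psi$ is $2\pi$-periodic in $\theta$. Moreover, the lower limit of integration may be replaced by the multiple of $\pi$ nearest to $\theta$. It follows that

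$$|\psi|\le1-|\cos\theta|,\qquad|\psi_\theta|\le|\sin\theta|.$$

Direct differentiation also gives $\psi_t-\psi_\theta=-F\sin\theta$. For $R>2$, therefore,

$$Fv+\dot U=2F\sin\theta+(F-Dv)\Big[\psi\sin\theta+\frac{R-2}{R}\psi_\theta\cos\theta\Big].$$

The bracket is at most $|\sin\theta|=|v|/R$ in magnitude, and so

$$Fv+\dot U\le3|F|+\tfrac12Dv^2.$$

This also holds almost everywhere on $\{R\le2\}$, where $\dot U=0$. Integration gives $\frac12W+[E+U]\le3\int|F|$. Lemma 1 extends this to all admissible motions. Since $E+U\ge-\frac12$ and $|F|$ has mean $2/\pi$, the bound follows. ∎

## V. Results

Consider the oscillator used in [5], with $m=1$ kg, $c=2$ N s/m, $k=100$ N/m, $F_0=1$ N and $\omega=8$ rad/s. Equation (12) gives $L\approx1.5737$. In each half-period, the optimal cycle moves freely for 0.315 s and is held for 0.078 s. Its amplitude is 54.7 mm.

| Strategy | Average power |
|---|---|
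| No braking | 0.041 W |
| Complete braking at every zero of the force, without holds | 0.132 W |
| Global optimum (14) | 0.239 W |
| Oscillator retuned to resonance | 0.250 W |

The second row follows from the linear periodicity conditions for that schedule. Repeating the best single event thus yields about 55% of the optimum, while the optimum recovers about 96% of the resonant power.

The next table evaluates the light-damping limit (16).

| $\omega/\omega_n$ | 0.5 | 0.9 | 1.1 | 1.2 | 1.5 | 2 | 3 |
|---|---|---|---|---|---|---|---|
| $\kappa$ | 0.721 | 0.989 | 0.582 | 0.438 | 0.259 | 0.120 | 0 |
| Swings per burst | 1 | 1 | 4 | 3 | 1 | 1 | – |

The two sides of resonance differ sharply. A hold can only delay the mass. Below resonance, a short delay restores the phase. Just above resonance, it takes a delay of nearly a full forcing period, so it pays to let the phase drift over several swings. A 10% mismatch costs 1% of the resonant power below resonance and 42% above it.

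## VI. Conclusion

This paper solved the repeated-braking problem for a harmonically forced linear oscillator driven below its natural frequency, with no limit on brake force or stroke. At every positive damping, a symmetric latching cycle is optimal among all dissipative strategies, and its brake absorbs no energy. At every fixed frequency, the attainable fraction of the resonant power was determined in the light-damping limit. It vanishes only at 3, 5, 7, … times the natural frequency, where the power stays bounded.

At fixed damping, the exact value of $P^\star$ above resonance and that of $P_b^\star$ away from resonance are left open. Stroke limits, general periodic forcing and several degrees of freedom are further directions.
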